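\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\cp}{\mathbin{\Box}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\flt}{flt}
\DeclareMathOperator{\irr}{irr}
\DeclareMathOperator{\uns}{uns}
\DeclareMathOperator{\inex}{inex}
\DeclareMathOperator{\sav}{sav}

\title{Undecidable Strengthenings of Vizing's Inequality and the Limits of Sum-of-Squares Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

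\begin{document}
\maketitle

\begin{abstract}
Vizing's conjecture asserts that domination numbers satisfy $\gamma(G\cp H)\ge\gamma(G)\gamma(H)$. The sum-of-squares approach certifies this inequality for one finite class of graphs at a time and then generalizes the certificates by hand. We prove that for two strengthenings of the inequality the generalization cannot be automated. No algorithm decides, given a graph $G$ and an integer $b\ge0$, whether $\gamma(G\cp H)\ge\gamma(G)\gamma(H)+b\,(|V(H)|-\gamma(H))$ for all cubic graphs $H$. For each fixed $m\ge10^6$, no algorithm decides, given $G$, whether $\gamma(G\cp H)\ge\gamma(G)\gamma(K_m\cp H)$ for all graphs $H$.

Using the undecidability theorem behind the refutation of the Aldous--Lyons conjecture, we also show that the best constants in these inequalities cannot be approximated. Hence no computable hierarchy of lower bounds converges to them for every $G$. The cases $b=0$ and $m=1$, which give Vizing's inequality itself, are not settled here.
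\end{abstract}

\section{Introduction}

Sum-of-squares identities turn combinatorial inequalities into finite objects that a computer can search for and a reader can check. On a finite set of points, every true polynomial inequality has such a certificate. Conjectures in graph theory, however, concern graphs of all orders, so a computational proof must pass from finitely many certificates to infinitely many.

Gaar, Krenn, Margulies and Wiegele \cite{gkmw1,gkmw2} proposed this route to Vizing's conjecture. They fix the orders and domination numbers of both factors, compute a certificate by semidefinite programming, and then guess and prove a formula for an infinite family of parameters. Their method raises a basic question. Suppose that $G$ is given and that a lower bound on $\gamma(G\cp H)$ has a certificate for every order of $H$. Must there be one finite proof that covers all orders?

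We show that the answer is no for the inequalities
\begin{align}
\gamma(G\cp H)&\ge\gamma(G)\,\gamma(H)+b\,\bigl(|V(H)|-\gamma(H)\bigr)
 &&\text{for all cubic graphs $H$},\label{eq:cubic}\\
\gamma(G\cp H)&\ge\gamma(G)\,\gamma(K_m\cp H)
 &&\text{for all graphs $H$}.\label{eq:rainbow}
\end{align}
They reduce to Vizing's inequality for $b=0$ and $m=1$, respectively. (Some restriction on $H$ is needed in \eqref{eq:cubic}, since large stars violate it whenever $b>0$.) We prove that \eqref{eq:cubic} is undecidable when $G$ and $b$ are the input, and that \eqref{eq:rainbow} is undecidable for each fixed $m\ge10^6$ when $G$ is the input. Thus every sound proof system misses some true instance. A theorem of Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv} lets us go further and rule out the approximation of the best constants. None of this depends on whether Vizing's conjecture is true.

The closest precedent is the theorem of Hatami and Norine \cite{hn} that linear inequalities between homomorphism densities are undecidable. Our passage from undecidability to the incompleteness of certificates follows theirs; see \cite{ds} for a recent analogue for symmetric functions. Undecidability results for local statistics of bounded-degree graphs are due to Cs\'oka \cite{csoka} and to \cite{bclv,bcv,ltv}. In those problems the input may prescribe local patterns directly. Here it is only a graph and at most one number, and our task is to make minimum dominating sets enforce the patterns.

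Section~\ref{sec:back} collects definitions and the two undecidability theorems that we use. Section~\ref{sec:sos} gives the sum-of-squares formulation and states the results. Sections~\ref{sec:method} and~\ref{sec:rainbow} contain the reductions to \eqref{eq:cubic} and \eqref{eq:rainbow}. Section~\ref{sec:proofs} completes the proofs, and Section~\ref{sec:conc} lists open questions.

\section{Background and Definitions}\label{sec:back}

\subsection{Definitions from Graph Theory}

Graphs are finite and simple, and only auxiliary graphs may be empty. We write $N[Z]$ for the closed neighborhood of a vertex set $Z$. The \emph{domination number} $\gamma(G)$ is the least size of a set $Z$ with $N[Z]=V(G)$. In the \emph{Cartesian product} $G\cp H$, two vertices $(g,h)$ and $(g',h')$ are adjacent if they agree in one coordinate and are adjacent in the other. For $D\subseteq V(G\cp H)$ we put $D_h=\{g:(g,h)\in D\}$.

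\begin{conjecture}[Vizing \cite{vizing}]
All graphs $G$ and $H$ satisfy $\gamma(G\cp H)\ge\gamma(G)\,\gamma(H)$.
\end{conjecture}

A graph $G$ \emph{satisfies Vizing's conjecture} if this inequality holds for every $H$.

A set $D$ dominates $K_m\cp H$ if and only if, for every $h$ with $D_h=\emptyset$, the sets $D_{h'}$ at the neighbors of $h$ cover $V(K_m)$. The number $\gamma(K_m\cp H)$ is known as the \emph{$m$-rainbow domination number} of $H$ \cite{bhr}. It lies between $\gamma(H)$ and $|V(H)|$.

\subsection{Historical Notes}

The survey \cite{survey} describes many classes of graphs that satisfy Vizing's conjecture. Clark and Suen \cite{cs} proved the inequality for all graphs with a factor $1/2$. In 2026, Steiner \cite{steiner} raised the factor to about $0.5643$, and Aliabadi and Krop \cite{ak} raised it to $2/3$. On the algebraic side, \cite{gkmw1,gkmw2} give certificates for several classes whose domination numbers are close to their orders. Gaar and Siebenhofer \cite{gs} study the degree of certificates when both domination numbers equal one.

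\subsection{Two Undecidable Problems}

A \emph{Wang tile} is a unit square with colored edges. Tilings use translated copies of the tiles, and touching edges must have the same color. A \emph{white rectangle} is a tiled rectangle whose boundary edges are all white.

\begin{theorem}[see Yang {\cite[Lemma 3.2]{yang}}]\label{thm:tiles}
No algorithm decides whether a given finite set of Wang tiles admits a white rectangle.
\end{theorem}

The tiles in \cite{yang} may consist of several squares. Cutting them into unit squares, with a new color for each cut, gives the statement above.

Words in permutations and their inverses act from right to left. A \emph{test} consists of words $w_1,\dots,w_n$ in generators $s_0,\dots,s_{r-1}$ and a function $\psi\colon\{0,1\}^n\to[0,1]\cap\mathbb{Q}$. If the generators act as permutations of a finite nonempty set $X$, the \emph{pattern} of $x\in X$ is the vector $P\in\{0,1\}^n$ with $P_k=1$ exactly when $w_kx=x$. The \emph{value} $\val$ of the test is the supremum, over all such actions, of the average of $\psi$ over the patterns of the points. This is the sofic value of a subgroup test in \cite{bclv}.

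\begin{theorem}[Bowen, Chapman, Lubotzky, Vidick \cite{bclv}; Bowen, Chapman, Vidick \cite{bcv}]\label{thm:bclv}
No algorithm computes, given a test and a rational $\theta>0$, the value of the test within additive error $\theta$.
\end{theorem}

\section{Strengthened Inequalities as Sum-of-Squares Problems}\label{sec:sos}

We specialize the model of \cite[Section 3]{gkmw1} to a given graph $G$. For positive integers $n_\cH$ and $k_\cH$, let $\cH$ be the class of cubic graphs on $n_\cH$ vertices with a fixed minimum dominating set of size $k_\cH$. Boolean variables $e_{hh'}$ and $x_{gh}$ encode a graph $H\in\cH$ and a dominating set of $G\cp H$. Let $I$ be the ideal of real polynomials that vanish at all these points, and put
\[
f_b=\sum_{g,h}x_{gh}-\gamma(G)\,k_\cH-b\,(n_\cH-k_\cH).
\]
A \emph{certificate} for $\cH$ is a representation of $f_b$ as a sum of squares modulo $I$. By interpolation \cite[Lemma 2.8]{gkmw2}, statement \eqref{eq:cubic} holds if and only if every class $\cH$ has a certificate. For $b=0$ we recover the polynomial of \cite{gkmw1}.

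\begin{theorem}\label{thm:main}
The following problems are undecidable, even for connected graphs $G$ that satisfy Vizing's conjecture.
\begin{enumerate}
\item Given $G$ and an integer $b\ge0$, decide whether \eqref{eq:cubic} holds.
\item For a certain fixed rational number $\rho$: given $G$ and a rational $\mu\ge1$, decide whether $\gamma(G\cp H)\ge\mu\,\gamma(G)\gamma(H)$ for all cubic graphs $H$ with $\gamma(H)=\rho\,|V(H)|$.
\item For any fixed $m\ge10^6$: given $G$, decide whether \eqref{eq:rainbow} holds.
\end{enumerate}
\end{theorem}

One might still hope to prove all bounds that hold with room to spare. To exclude this, we consider the best constants
\[
b^*(G)=\inf_{H\text{ cubic}}\frac{\gamma(G\cp H)-\gamma(G)\gamma(H)}{|V(H)|-\gamma(H)},
\qquad
\kappa_m(G)=\inf_{H}\frac{\gamma(G\cp H)}{\gamma(K_m\cp H)}.
\]

\begin{theorem}\label{thm:approx}
No algorithm computes $b^*(G)$ within additive error $1$ for every graph $G$. The same holds for $\kappa_m(G)$, for each fixed $m\ge10^6$.
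\end{theorem}

Theorem~\ref{thm:bclv} is needed for Theorem~\ref{thm:approx}, but not for Theorem~\ref{thm:main}. By a \emph{sound proof system} we mean an algorithm that checks finite proofs of instances of \eqref{eq:cubic} and accepts proofs of true instances only. This includes every mechanically checkable format for parametrized families of certificates, whatever their degrees.

\begin{corollary}\label{cor:sos}\leavevmode
\begin{enumerate}
\item There is no computable function $N(G,b)$ such that certificates for all classes with $n_\cH\le N(G,b)$ guarantee certificates for all classes.
\item For every sound proof system there are $G$ and $b$ such that every class has a certificate, but \eqref{eq:cubic} has no proof in the system.
\item No algorithm produces, for every $G$, a sequence of rational lower bounds on $b^*(G)$ that converges to $b^*(G)$.
\end{enumerate}
\end{corollary}

\begin{proof}
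A function as in (a) would let us decide \eqref{eq:cubic} by a finite search. If every true instance had a proof, we could decide \eqref{eq:cubic} by searching for a proof and for a violating graph in parallel. Finally, enumerating the cubic graphs gives upper bounds that converge to $b^*(G)$. Together with a sequence as in (c), they would contradict Theorem~\ref{thm:approx}.
\end{proof}

\section{Methodology}\label{sec:method}

\subsection{Overview of the Methodology}

The two sides of \eqref{eq:cubic} play different roles. We design $G$ so that $\gamma(G\cp H)$ is small when $H$ has a labeling in which every vertex sees prescribed labels among its neighbors. Such labelings lift to covering graphs, so they cannot force any cycle to close. That is the job of the right-hand side: we arrange that $\gamma(H)$ drops wherever a prescribed cycle fails to close. The reduction has five steps.

\begin{itemize}
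\item Step 1: Encode the undecidable problems as rule systems
\item Step 2: Triangulate the rules
\item Step 3: Build the first factor
\item Step 4: Test the triangles by domination
\item Step 5: Pass to cubic graphs
\end{itemize}

\subsection{Encode the Undecidable Problems as Rule Systems}

\begin{definition}
A \emph{rule system} $\cR$ consists of a set $S$ of at most four generators, a set $\cW$ of nonempty words of total length at most $23$, a finite set $\Lambda$ of labels, relations $R_s\subseteq\Lambda^2$ for $s\in S$, subsets $\Lambda_w\subseteq\Lambda$ for $w\in\cW$, and a \emph{profit} $p\colon\Lambda\to\Z$.

A \emph{model} is a finite set $X$ with a permutation for each generator and a labeling $\lambda\colon X\to\Lambda$. A point $x$ is \emph{faulty} if $(\lambda(x),\lambda(sx))\notin R_s$ for some $s$, or if $\lambda(x)\in\Lambda_w$ and $wx\ne x$ for some $w$. Let $\flt(X)$ be the number of faulty points, and let $p(X)=\sum_xp(\lambda(x))$. For a positive integer $q$, the system is \emph{$q$-bounded} if $p(X)\le q\flt(X)$ for every model.
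\end{definition}

The absolute bounds on $S$ and $\cW$ are what will allow us to fix $m$ in \eqref{eq:rainbow}.

\begin{lemma}\label{lem:tiles}
From a set of Wang tiles one can compute a rule system that has a faultless model of positive profit if there is a white rectangle, and is $1$-bounded otherwise. It has $S=\{\alpha,\beta\}$, the single word $w=\alpha^{-1}\beta^{-1}\alpha\beta$, and $\Lambda_w=\Lambda$.
\end{lemma}

\begin{proof}
Introduce a new color gray, and add all variants of the tiles in which some white edges are turned gray. The old tiles admit a white rectangle if and only if the new tiles admit a \emph{framed} rectangle, in which precisely the boundary edges are white.

The labels are the new tiles. A pair $(t,t')$ lies in $R_\alpha$ if the east edge of $t$ matches the west edge of $t'$, their north edges are both white or both not white, and the same holds for their south edges. Define $R_\beta$ analogously, with $t'$ north of $t$. A tile has profit $1$ if its west and south edges are white, and profit $0$ otherwise. Identifying opposite sides of a framed rectangle gives a faultless model of profit $1$.

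Suppose that there is no framed rectangle, and let $x$ be a point of profit $1$ in some model. Let $k,l\ge1$ be least such that $\alpha^kx$ has a white west edge and $\beta^lx$ has a white south edge. Consider the points $x_{ij}=\alpha^i\beta^jx$ with $0\le i<k$ and $0\le j<l$. If row $j$ has no faulty point, induction on $i$ gives $\beta x_{ij}=\alpha^i\beta^{j+1}x$. If no row had a faulty point, the labels would therefore form a framed rectangle.

So we may choose a faulty point $x_{ij}$ with $j$ least. The rules for the earlier rows imply that in row $j$ only position $0$ has a white west edge. Hence $x$ is recovered from $x_{ij}$ by applying $\alpha^{-1}$ until the west edge is white, and then $\beta^{-1}$ until the south edge is white. This injects the points of profit $1$ into the faulty points.
\end{proof}

\begin{lemma}\label{lem:tests}
From a test and a rational $t$ one can compute a rule system and an integer $q$ with the following properties. If $\val\le t$, the system is $q$-bounded. If $\val>t+\theta$ with $\theta>0$, it has a faultless model $X$ with $p(X)>\theta|X|/q$.
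\end{lemma}

\begin{proof}
Let $p_0$ be a positive integer multiple of $\psi-t$ that takes integer values. List the suffixes of $w_1$ by increasing length, from the empty word to $w_1$, then those of $w_2$, and so on. This gives words $u_0,\dots,u_{N-1}$ in $n$ blocks. Inside a block we have $u_{j+1}=s_i^{\pm1}u_j$ for some $i$.

We use generators $\alpha,\beta,\sigma,\pi$ and labels $(i,j,P,c)\in\Z_r\times\Z_N\times\{0,1\}^n\times\{1,2,3\}$. The profit is $p_0(P)$ if $i=j=0$, and $0$ otherwise. The rules are as follows.
\begin{itemize}
\item $\alpha$ increases $i$ by one and keeps $j,P$, while $\beta$ increases $j$ by one and keeps $i,P$. Both $\sigma$ and $\pi$ keep $i,j$.
\item The commutators of $\alpha$ and $\beta$, of $\beta$ and $\sigma$, and of $\alpha$ and $\pi$ fix every point.
\item The word $\pi$ fixes the point if $j$ starts a block, or if $j$ ends block $k$ and $P_k=1$. If $j$ ends block $k$ and $P_k=0$, then $\pi$ changes $c$.
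\item If $u_{j+1}=s_i^{\pm1}u_j$ inside a block, then $\pi^{-1}\sigma^{\mp1}\beta^{-1}\pi\beta$ fixes the points whose label begins with $(i,j)$.
\end{itemize}
The six words have total length $23$.

Given an action of the $s_i$ on $X_0$, take $X=X_0\times\Z_r\times\Z_N$. Let $\alpha$ and $\beta$ shift the last two coordinates, and put $\sigma(x,i,j)=(s_ix,i,j)$ and $\pi(x,i,j)=(u_jx,i,j)$. Let $P$ be the pattern of $x$, and let $c$ properly color the nontrivial cycles of $\pi$. This model is faultless. The second assertion follows for any $q\ge rN$.

Conversely, let $X$ be any model, and let $X_0$ be the set of points with $i=j=0$. For $0\le i<r$, the permutation $\alpha^{-i}\sigma\alpha^i$ induces a partial injection from $X_0$ to $X_0$. Extend it to a permutation $s_i$ of $X_0$.

Suppose that $x\in X_0$ has no faulty point within $10(r+N)$ steps along generators and their inverses. All rules used below are then available. The points $x_j=\beta^{-j}\pi\beta^jx$ lie in $X_0$, and $x_j=x$ if $j$ starts a block. If $u_{j+1}=s_i^{\pm1}u_j$ inside a block, the last rule at $\alpha^i\beta^jx$ and the commutation rules give
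\[
\alpha^i\beta^jx_{j+1}=\sigma^{\pm1}\alpha^i\beta^jx_j,
\qquad\text{hence}\qquad
x_{j+1}=\alpha^{-i}\sigma^{\pm1}\alpha^ix_j=s_i^{\pm1}x_j.
\]
Thus $x_j=w_kx$ if $j$ ends block $k$. By the third rule at $\beta^jx$, this point equals $x$ exactly when $P_k=1$. So the label of $x$ records its true pattern.

This applies to all but at most $9^{10(r+N)}\flt(X)$ points of $X_0$. If $\val\le t$, the sum of $p_0$ over the true patterns is at most $0$. Therefore $p(X)\le2\max|p_0|\cdot9^{10(r+N)}\flt(X)$.
\end{proof}

\subsection{Triangulate the Rules}

From now on we fix $\cR$ and $q$. Constants implied by $O(\cdot)$ are computable from $\cR$ and $q$ (and from $m$ in Section~\ref{sec:rainbow}).

We define a two-dimensional simplicial complex $\Sigma$ that depends only on $S$ and $\cW$. Start with a vertex $o$ and, for each $s\in S$, an unfilled cycle $o,s',s'',o$. A word $w\in\cW$ determines a closed walk $o=v_0,\dots,v_\ell=o$ of length $\ell=3|w|$. It runs through the cycles of the letters in the order in which they act, backwards for inverse letters. For each word add new vertices $z_1,\dots,z_\ell$ and, together with their edges, the faces
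\begin{gather*}
(v_{i-1},v_i,z_i)\ \ (1\le i\le\ell),\qquad
(v_i,z_i,z_{i+1})\ \ (1\le i<\ell),\\
(z_1,z_i,z_{i+1})\ \ (2\le i<\ell),\qquad
(o,z_1,z_\ell).
\end{gather*}
The first vertex of a face $F$ is its \emph{base}. Put $\Lambda_F=\Lambda_w$ for the last face, and $\Lambda_F=\Lambda$ for the others. Each edge $uv$, with a fixed orientation, carries a relation $R_{uv}$. This is equality for $os'$ and $s's''$, it is $R_s$ for $s''o$, and it is $\Lambda^2$ otherwise. The complex has at most $1+5\cdot4+24\cdot23<600$ simplices.

\begin{definition}
A \emph{$\Sigma$-graph} $Y$ is a graph whose vertices, called \emph{nodes}, have a \emph{sort} in $V(\Sigma)$ and a label in $\Lambda$. Each of its edges, called \emph{links}, joins nodes whose sorts form an edge $uv$ of $\Sigma$ and whose labels satisfy $R_{uv}$. Each node has at most one neighbor of each sort.

A node of sort $u$ and label $\lambda$ is \emph{regular} if it has a neighbor of every sort adjacent to $u$, and if for every face $F$ with base $u$ and $\lambda\in\Lambda_F$ it lies on a triangle whose sorts form $F$. These triangles are the \emph{cells} over $F$. Let $\irr(Y)$ count the irregular nodes, and let $p(Y)$ be the total profit of the nodes of sort $o$.
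\end{definition}

Note that a node lies in at most one cell over each face.

\begin{lemma}\label{lem:sigma}\leavevmode
\begin{enumerate}
\item A faultless model $X$ yields a $\Sigma$-graph $Y$ with $|X|$ nodes of each sort, $\irr(Y)=0$ and $p(Y)=p(X)$.
\item If $\cR$ is $q$-bounded, then $p(Y)\le O(\irr(Y))$ for every $\Sigma$-graph $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take nodes $(u,x)$ of sort $u$ and label $\lambda(x)$, and the paths $(o,x),(s',x),(s'',x),(o,sx)$. Lift the walk of $w$ to nodes $x_0=(o,x),\dots,x_\ell=(o,wx)$. Link $(z_i,x)$ to $x_{i-1}$, to $x_i$, and to $(z_j,x)$ whenever $z_iz_j$ is an edge. The links over each edge form a perfect matching. Faces of the first three kinds lift to triangles everywhere, and the last face does so at $(o,x)$ if $wx=x$.

(b) Let $X$ be the set of nodes of sort $o$. Following links along $o,s',s'',o$ defines a partial injection of $X$, which we extend to a permutation $s$. Suppose that all nodes within distance $100$ of $x\in X$ are regular. We show that $x$ is not faulty.

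The edge relations give $(\lambda(x),\lambda(sx))\in R_s$. Lift the walk of $w$ to $x_0=x,\dots,x_\ell=wx$, and let $y_i$ be the neighbor of $x_{i-1}$ of sort $z_i$. Neighbors of a given sort are unique. Hence the first three kinds of faces show in turn that $y_i$ is linked to $x_i$, that $y_i$ is linked to $y_{i+1}$, and that $y_1$ is linked to $y_\ell$. If $\lambda(x)\in\Lambda_w$, the last face shows that $y_\ell$ is linked to $x$, and so $x_\ell=x$.

Since $Y$ has bounded degree, we get $\flt(X)=O(\irr(Y))$, and $p(Y)=p(X)\le q\flt(X)$.
\end{proof}

\subsection{Build the First Factor}

\begin{definition}
A \emph{type system} is a finite set $T$ in which each type $t$ has a family of subsets of $T\setminus\{t\}$, called its \emph{demands}. A \emph{typed graph} is a graph $H$ with a map $\tau\colon V(H)\to T$. A vertex $h$ is \emph{satisfied} if for every demand $R$ of $\tau(h)$ it has a neighbor with type in $R$. Let $\uns(H)$ count the unsatisfied vertices. For a function $c$ on $T$ we write $c(H)=\sum_hc(\tau(h))$.
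\end{definition}

The next lemma realizes arbitrary demands and costs by a single graph $G$.

\begin{lemma}\label{lem:factor}
Let $T$ be a type system with costs $c\colon T\to\Z$. Assume that some type has no demands, and that all such types have cost $0$. Given positive integers $m$ and $L\ge\max|c|$, one can compute a connected graph $G$ with $M=\gamma(G)\ge L$ and the following properties.
\begin{enumerate}
\item Every typed graph $H$ with $\uns(H)=0$ satisfies $\gamma(G\cp H)\le M|V(H)|+c(H)$.
\item For every graph $H$ there are a set $Z\subseteq V(H)$ and a typing of $H'=H-N[Z]$ such that $H'$ has maximum degree less than $6m$ and
\[
\gamma(G\cp H)\ge Mm|Z|+M|V(H')|+c(H')+L\uns(H').
\]
\item $G$ satisfies Vizing's conjecture.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ consist of a clique on $T$ and, for each demand $R$ of each type $t$, a vertex $(t,R)$ adjacent to $T\setminus\{t\}$. Put
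\[
\omega=3L(|T|+6m),\qquad M=2L+\omega|V(J)|,
\]
and take $\omega$ disjoint copies of $J$. Let $A_t$ contain all copies of $t$ and all copies of the vertices $(t',R)$ with $t\in R$. Enlarge $A_t$ to size $M+c(t)\ge M/2$ by new vertices, each adjacent exactly to all copies of the vertices of $T$. Finally, for every tuple $(a_t)\in\prod_{t\in T}A_t$, add a class of $3Mm$ new vertices, called \emph{guards}, each adjacent exactly to the $a_t$. The resulting graph $G$ is connected. We use three facts.
\begin{enumerate}[label=(\roman*)]
\item $A_t$ dominates all vertices except the copies of $(t,R)$, where $R$ is a demand of $t$.
\item A set containing a neighbor of every class of guards contains some $A_t$. Otherwise we could choose every $a_t$ outside the set.
\item A vertex dominates at most $|T|$ copies of a given $(t,R)$.
\end{enumerate}

If $t$ has no demands, then $A_t$ is a dominating set of size $M$. A smaller dominating set would omit a guard from each class, so it would contain some $A_t$ with $c(t)<0$. Then $t$ has a demand, and by (i) and (iii) the set has size at least $M-L+\omega/|T|\ge M$. Thus $\gamma(G)=M$.

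(a) By (i), the set with $D_h=A_{\tau(h)}$ dominates $G\cp H$.

(b) Let $D$ be a minimum dominating set of $G\cp H$. From each class choose a guard that lies in the fewest sets $D_h$. Let $Z_0$ be the set of all $h$ such that $D_h$ contains a chosen guard. For $h\notin N[Z_0]$, the set $D_h$ contains a neighbor of every chosen guard. By (ii) we can choose $\tau(h)$ with $A_{\tau(h)}\subseteq D_h$.

Start with $Z=Z_0$. As long as the closed neighborhood of some vertex contains at least $6m$ vertices outside $N[Z]$, add that vertex to $Z$. At the end, every closed neighborhood in $H$ contains fewer than $6m$ vertices of $H'=H-N[Z]$. Let
\[
E=D\setminus\bigcup_{h\in V(H')}\bigl(A_{\tau(h)}\times\{h\}\bigr),
\qquad\text{so that}\qquad
|D|=M|V(H')|+c(H')+|E|.
\]
We bound $|E|$ in three ways. First, $E$ contains all vertices of $D$ whose first coordinate is a guard, so $|E|\ge3Mm|Z_0|$. Second, $N[Z]\setminus N[Z_0]$ has at least $6m|Z\setminus Z_0|$ vertices, each with $|D_h|\ge M/2$. Hence $|E|\ge3Mm|Z\setminus Z_0|$.

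Third, fix an unmet demand $R$ for each unsatisfied vertex $h$ of $H'$. Consider the $\omega$ vertices $(g,h)$ in which $g$ is a copy of $(\tau(h),R)$. None of these $\omega\uns(H')$ vertices is dominated by $D\setminus E$. A vertex $(g',h')$ dominates at most $|T|$ of them with $h=h'$, and fewer than $6m$ of them with $h\ne h'$. Hence $|E|\ge3L\uns(H')$. The average of the three bounds proves (b).

(c) In the bound of (b), an isolated vertex of $H'$ contributes at least $M$, since it is unsatisfied or has cost $0$. Every other vertex of $H'$ contributes at least $M/2$. A graph without isolated vertices is dominated by at most half of its vertices \cite{ore}. So the bound is at least $M(|Z|+\gamma(H'))\ge M\gamma(H)$.
\end{proof}

\subsection{Test the Triangles by Domination}

Let $Y$ be a $\Sigma$-graph with $\irr(Y)=0$. We associate a set system with $Y$. Its elements are the nodes, the links, and two \emph{cell elements} for each cell. Each node has a \emph{node set}, which consists of the node and its links. Consider a cell over $F=(u_1,u_2,u_3)$, with nodes $x_1,x_2,x_3$ and cell elements $\zeta_1,\zeta_2$. It has a \emph{cell set} $\{\zeta_1,\zeta_2\}$ and four \emph{corner sets}
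\[
\{x_i,\zeta_j\},\qquad(i,j)\in\{(1,1),(2,1),(2,2),(3,2)\}.
\]
Take the incidence graph of this system. Give each set a new neighbor, its \emph{anchor}, and attach a new \emph{leaf} to each anchor. Call the result $H_0(Y)$.

The following type system $T_0$ describes the neighborhoods in $H_0(Y)$. Here $\cF$ ranges over the sets of faces containing $u$ that include every $F$ with base $u$ and $\lambda\in\Lambda_F$. Link elements require $(\lambda,\lambda')\in R_{uv}$. Every neighbor listed is a separate demand.

\begin{center}
\begin{tabular}{lp{9cm}}
type & demanded neighbors\\\hline
node element $(u,\lambda,\cF)$ & the node set $(u,\lambda)$; each corner set $(F,i,j)$ with $F\in\cF$ and $u_i=u$\\
link element $(uv,\lambda,\lambda')$ & the node sets $(u,\lambda)$ and $(v,\lambda')$\\
cell element $(F,j)$ & the cell set $F$; both corner sets $(F,i,j)$\\
node set $(u,\lambda)$ & a node element $(u,\lambda,\cdot)$; a link element over each edge at $u$; an anchor\\
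cell set $F$ & both cell elements $(F,j)$; an anchor\\
corner set $(F,i,j)$ & a node element $(u_i,\cdot,\cdot)$; the cell element $(F,j)$; an anchor\\
anchor & a set of any type; a leaf\\
leaf & an anchor
\end{tabular}
\end{center}

The demands of each type are pairwise disjoint. We call a vertex \emph{exact} if it has one neighbor for each demand and no other neighbors, and we let $\inex$ count the inexact vertices. In $H_0(Y)$ all vertices are exact, if $\cF$ records the cells at each node.

Let $\nu$ be $1$ on anchors, node sets and cell sets, and $0$ on all other types. Let $p$ be $p(\lambda)$ on the node set $(o,\lambda)$, and $0$ on all other types.

\begin{lemma}\label{lem:dom}\leavevmode
\begin{enumerate}
\item $\gamma(H_0(Y))=\nu(H_0(Y))$.
\item One can compute a positive integer $a$ with the following property. If $\cR$ is $q$-bounded, then every $T_0$-typed graph $H_0$ in which no vertex has more neighbors than demands satisfies
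\[
p(H_0)\le a\,\bigl(\nu(H_0)-\gamma(H_0)+2\inex(H_0)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In any $T_0$-typed graph, the anchors, node sets, cell sets and inexact vertices form a dominating set $\Gamma$. This gives the upper bound in (a).

For the lower bound, note that a dominating set contains each anchor or its leaf, and these dominate no element. Replace each element in the dominating set by a set containing it. It then suffices to show that a cover of all elements uses at least as many sets as there are nodes and cells together.

For each node choose as its representative a set of the cover that contains it, preferring the node set. Different nodes have different representatives. We claim that each cell has a cell set or corner set in the cover that is not a representative. If its cell set is absent, the cover contains a corner set for $\zeta_1$ and another for $\zeta_2$. If both were representatives, they would represent two different nodes of the cell whose node sets are absent. The link between these nodes would be uncovered. This proves (a).

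(b) Let $P$ be a cell set such that all vertices within distance $5$ are exact. For each of the four pairs $(i,j)$ there is a unique path from $P$ through a cell element $(F,j)$, a corner set $(F,i,j)$ and a node element to a node set $y_{ij}$. Call $P$ \emph{open} if some $y\in\{y_{11},y_{21}\}$ and $y'\in\{y_{22},y_{32}\}$ are different and have no common link element.

If $P$ is open, replace $P,y,y'$ in $\Gamma$ by the two corner sets on the paths to $y$ and $y'$. The corner sets dominate the affected cell elements and node elements. The three removed vertices are dominated by their anchors. Every link element at $y$ or $y'$ is dominated by its other node set. So we save one vertex. Such replacements can be made simultaneously at open cell sets whose mutual distances exceed $10$. As degrees are bounded, the number of open cell sets is
\[
O\bigl(\nu(H_0)+\inex(H_0)-\gamma(H_0)\bigr).
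\]

Define a $\Sigma$-graph $Y'$ whose nodes are the node sets. Two of them are linked if they are exact and have a common exact link element. Suppose that a node $y$ of type $(u,\lambda)$ has no inexact vertex and no open cell set within distance $9$. Then it has all required neighbors. If $F$ has base $u$ and $\lambda\in\Lambda_F$, the demands lead from $y$ to a cell set $P$ of type $F$ with $y=y_{11}$. Two different node sets of the same sort share no exact link element. Since $P$ is not open, it follows that $y_{21}=y_{22}$, and that $y_{11},y_{21},y_{32}$ form a triangle. So $y$ is regular.

Therefore $\irr(Y')=O(\nu(H_0)-\gamma(H_0)+2\inex(H_0))$, and Lemma~\ref{lem:sigma}(b) completes the proof.
\end{proof}

\subsection{Pass to Cubic Graphs}

We lower the degrees by replacing vertices with paths. Such local replacements are standard in hardness proofs for domination in cubic graphs; compare \cite{kyk}. We must also control typed graphs that do not arise from the replacement.

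\begin{theorem}\label{thm:cubic}
From $\cR$ and $q$ one can compute a connected graph $G$ satisfying Vizing's conjecture, an integer $b\ge0$ and a rational $\varepsilon>0$ with the following properties.
\begin{enumerate}
\item If $\cR$ is $q$-bounded, then \eqref{eq:cubic} holds.
\item A faultless model $X$ with $p(X)>0$ yields a cubic graph $H$ that violates \eqref{eq:cubic}, and $b^*(G)\le b-\varepsilon\,p(X)/|X|$. If $\Lambda_w=\Lambda$ for all $w$, then $\gamma(H)/|V(H)|$ depends only on $S$ and $\cW$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be $K_{3,3}$ with one edge subdivided. Call the subdividing vertex the \emph{root} and its two neighbors \emph{marked}. The marked vertices dominate $Q$. Dominating the six vertices other than the root takes at least two vertices of $Q$, and at least three if the root is used.

\emph{The types.} For each $t\in T_0$ with demands $R_1,\dots,R_n$, introduce \emph{path types} $(t,1),\dots,(t,3n-2)$. Each demands its predecessor and its successor, where these exist. The type $(t,3j-2)$ is a \emph{port}, and it also demands a port of some type in $R_j$.

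The vertices of two disjoint copies of $Q$ are further types. Each demands its neighbors in its copy, and each root also demands an arbitrary path type. A path type with fewer than three demands now demands one or both roots, so that it has three. Finally, add a \emph{blank} type without demands. Call this system $T$. Every type other than the blank one has three pairwise disjoint demands.

Give $(t,1)$ the values $\nu(t)$ and $p(t)$, and put $\eta(t,1)=n-1$. Put $\eta=1$ on the marked types and the blank type. All other values of $\nu$, $p$ and $\eta$ are $0$. We will use that deleting any port from a path on $3n-2$ vertices leaves $n-1$ triples of consecutive vertices, and that their middle vertices are not ports.

\emph{Arbitrary typed graphs.} Let $H$ be $T$-typed with maximum degree at most three. Its satisfied vertices are exact unless they are blank. Call a path of satisfied vertices with types $(t,1),\dots,(t,3n-2)$ \emph{intact}. Intact paths are disjoint, and they cover all but $O(\uns(H))$ vertices of path type. Contract them and delete all other vertices. This gives a $T_0$-typed graph $H_0$ as in Lemma~\ref{lem:dom}(b), with $\inex(H_0)=O(\uns(H))$. The values of $\nu$ and $p$ on $H$ and on $H_0$ differ by $O(\uns(H))$.

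Take a minimum dominating set of $H_0$. On the paths of its members, choose all $n$ ports. Every other intact path has a port adjacent to a chosen one, and there we choose the $n-1$ middle vertices of the remaining triples. Add all marked, blank and unsatisfied vertices, and all vertices of path type outside intact paths. The resulting set dominates $H$, so
\begin{equation}\label{eq:expand}
\gamma(H)\le\gamma(H_0)+\eta(H)+O(\uns(H)).
\end{equation}
Define costs by $c=a(\nu+\eta-1)-p$, so that the blank type has cost $0$. By Lemma~\ref{lem:dom}(b) and \eqref{eq:expand}, we can compute $L\ge\max(a,\max|c|)$ such that, if $\cR$ is $q$-bounded,
\begin{equation}\label{eq:cost}
c(H)+L\uns(H)\ge a\,\bigl(\gamma(H)-|V(H)|\bigr).
\end{equation}
Apply Lemma~\ref{lem:factor} with $m=4$, and put $b=M-a$. The right-hand side of \eqref{eq:cubic} then equals $a\gamma(H)+b|V(H)|$.

\emph{Proof of (a).} For a cubic graph $H$, Lemma~\ref{lem:factor}(b) and \eqref{eq:cost}, applied to $H'$, give
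\[
\gamma(G\cp H)\ge4(a+b)|Z|+a\gamma(H')+b|V(H')|\ge a\gamma(H)+b|V(H)|.
\]
The last step uses $\gamma(H)\le\gamma(H')+|Z|$ and $|V(H)|\le|V(H')|+4|Z|$.

\emph{Proof of (b).} Take $Y$ from Lemma~\ref{lem:sigma}(a) and put $H_0=H_0(Y)$. Replace each vertex by its path, and each edge by an edge between the corresponding ports. Attach a new copy of $Q$ for each demanded root. The resulting graph $H$ is cubic, with $\uns(H)=0$ and $|V(H)|=O(|X|)$.

We claim that $\gamma(H)=\nu(H)+\eta(H)$. The upper bound follows from \eqref{eq:expand} and Lemma~\ref{lem:dom}(a). For the lower bound, take a minimum dominating set. We may assume that it contains no root. Indeed, three vertices in a copy of $Q$ can be replaced by the marked vertices and the outside neighbor of the root.

By the triples above, a path contains at least $n-1$ chosen vertices, and at least $n$ if one of its ports is chosen. If it contains only $n-1$, these dominate at most $3n-3$ of its vertices, so one of its ports is adjacent to a chosen port of another path. Hence the paths with at least $n$ chosen vertices form a dominating set of $H_0$. Each copy of $Q$ contains at least two chosen vertices, so $\gamma(H)\ge\gamma(H_0)+\eta(H)$. The claim follows.

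Lemma~\ref{lem:factor}(a) now gives
\[
\gamma(G\cp H)\le a\gamma(H)+b|V(H)|-p(X).
\]
So $H$ violates \eqref{eq:cubic}, and $b^*(G)\le b-p(X)/|V(H)|$. Finally, if $\Lambda_w=\Lambda$ for all $w$, every node lies in one cell over each face that contains its sort. Then $|V(H)|$, $\nu(H)$ and $\eta(H)$ are multiples of $|X|$ by factors that depend only on $\Sigma$.
\end{proof}

\section{The Inequality for Arbitrary Second Factors}\label{sec:rainbow}

For \eqref{eq:rainbow} we keep Steps 1 to 3 and test the triangles with the quantity
\[
\sav(H)=|V(H)|-\gamma(K_m\cp H)\ge0.
\]
Fix $m\ge10^6$, and put $d=600$ and $k=d^2$. We call the vertices of $K_m$ \emph{colors}. Choose disjoint sets $A$ and $B$ of $k$ colors each. Give every vertex and every face of $\Sigma$ its own color outside $A\cup B$.

\subsection{Switches and Lamps}

The type system consists of \emph{switches} and \emph{pendants}, which have a color, and \emph{lamps}, which have a set of \emph{missing colors}. There is one pendant type of each color, and it has no demands. The switches are as follows.
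\begin{itemize}
\item The \emph{node switch} $(u,\lambda)$ has the color of $u$. It demands a link lamp over each edge at $u$, each private lamp $(u,i)$, and the corner lamp $(u,F)$ for each $F$ with base $u$ and $\lambda\in\Lambda_F$.
\item The \emph{face switch} $F$ has the color of $F$. It demands each face lamp and the three corner lamps $(u,F)$.
\end{itemize}
Every lamp demands a neighbor of each color that it does not miss. The lamps are as follows.
\begin{itemize}
\item The \emph{link lamp} $(uv,\lambda,\lambda')$, for $(\lambda,\lambda')\in R_{uv}$, misses $A$. It also demands the node switches $(u,\lambda)$ and $(v,\lambda')$.
\item The \emph{private lamp} $(u,i)$, for $1\le i\le k-\deg_\Sigma(u)$, misses $A$.
\item The \emph{face lamp} $i$, for $1\le i\le k-1$, misses $B$.
\item The \emph{corner lamp} $(u,F)$, for $u\in F$, misses $A\cup B$. It also demands a node switch of sort $u$ and the face switch $F$.
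\end{itemize}
Apart from corner lamps, a node switch thus demands $k$ lamps and a face switch demands $k-1$.

Given a $\Sigma$-graph $Y$ with $\irr(Y)=0$, we build a typed graph $H_1(Y)$. Take a switch for each node and each cell. Join the two ends of each link to a new link lamp. Join each incident pair of a node and a cell to a new corner lamp. Number the edges of $\Sigma$. For each link that lies in some cell, take a face lamp with the number of its edge, and join it to all cells containing the link. Meet each remaining demand of a switch by a new lamp. Then meet each remaining demand of a lamp by a new pendant.

All vertices are satisfied, and the neighbors of a lamp have distinct colors. So corner lamps have degree $m-2k$, and the other lamps have degree $m-k$. A lamp has at most $d$ switches. A switch has degree at most $k+d$, and at most $d$ of its lamps have a second switch.

\begin{lemma}\label{lem:nosave}
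$\sav(H_1(Y))=0$.
\end{lemma}

\begin{proof}
Let $D$ dominate $K_m\cp H_1(Y)$. Put $U=\{h:D_h=\emptyset\}$ and $\xi_h=(|D_h|-1)^+$, where $t^+=\max(t,0)$. We must show that $|U|\le\sum_h\xi_h$. Every $h\in U$ satisfies
\begin{equation}\label{eq:need}
\sum_{h'\text{ adjacent to }h}\xi_{h'}\ge m-\deg(h).
\end{equation}
The right-hand side is $m-1$ for a pendant and at least $(m-1)/2$ for a switch. Sum \eqref{eq:need} over the pendants in $U$, and twice over the switches in $U$. Only lamps occur on the left, each at most $m-k+d\le m-1$ times. So the values of $\xi$ on the lamps pay for all switches and pendants in $U$.

It remains to pay for the lamps in $U$. If such a lamp has a pendant with $\xi>0$, that pendant pays for it. For every other lamp in $U$, the values of $\xi$ on its switches sum to at least $k$, and to at least $2k$ for a corner lamp.

Call a switch \emph{on} if $\xi\ge k$. Its \emph{residue} is $\xi-k$ if it is on, and $\xi$ otherwise. A corner lamp is \emph{lit} if both of its switches are on, and any other lamp is lit if at least one of its switches is on. An unpaid lamp in $U$ that is not lit has at least two switches, and their residues sum to at least $k$. One of them has residue at least $k/d=d$. Since each switch has at most $d$ such lamps, the residues pay for them all.

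Let $n_1$ node switches and $n_2$ face switches be on. It suffices to show that at most $k(n_1+n_2)$ lamps are lit. Let $E$ be the set of links with both ends on. For a link $e$, let $r_e$ count the cells that contain $e$ and are on. The number of lit lamps other than corner lamps is
\[
kn_1-|E|+(k-1)n_2-\sum_e(r_e-1)^+.
\]
If a cell is on and $j$ of its nodes are on, it has $j\le1+\binom j2$ lit corner lamps. Hence the number of lit corner lamps is at most
\[
n_2+\sum_{e\in E}r_e\le n_2+|E|+\sum_e(r_e-1)^+.
\]
Adding the two counts completes the proof.
\end{proof}

\subsection{The Reduction}

Let $p$ be $p(\lambda)$ on the node switch $(o,\lambda)$, and $0$ on all other types. Let $\delta$ be $\deg_\Sigma(u)$ on node switches of sort $u$, $-2$ on link lamps, and $0$ otherwise.

\begin{lemma}\label{lem:save}
One can compute positive integers $C$ and $C'$ with the following property. If $\cR$ is $q$-bounded, then every typed graph $H$ of maximum degree less than $6m$ satisfies
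\[
p(H)\le C\,\delta(H)+C'\bigl(\sav(H)+\uns(H)\bigr).
\]
\end{lemma}

\begin{proof}
We call the following vertices \emph{defects}:
\begin{enumerate}[label=(\roman*)]
\item an unsatisfied vertex;
\item a node switch of sort $u$ with two link lamps over the same edge at $u$;
\item a face switch $P$ of type $F$ that is joined, through corner lamps $(u,F)$ and $(v,F)$ with $u\ne v$, to node switches $x$ and $y$ of sorts $u$ and $v$ that have no common link lamp over $uv$;
\item a link lamp over $uv$ with two node switches of sort $u$, or two of sort $v$.
\end{enumerate}

Any set $\Omega$ of switches gives a dominating set $D$ of $K_m\cp H$ as follows. Each switch and each pendant receives its own color. Node switches in $\Omega$ also receive $A$, and face switches in $\Omega$ also receive $B$. A satisfied lamp whose missing colors all appear at its neighbors receives nothing. Every other lamp receives one color. Thus $\sav(H)$ is at least the number of empty lamps minus $k|\Omega|$.

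Consider a defect of kind (ii) or (iii) with no unsatisfied vertex within distance $3$. In case (ii), putting the switch into $\Omega$ empties at least $k+1$ lamps. In case (iii), putting $P,x,y$ into $\Omega$ empties $k$ lamps at $x$, another $k$ lamps at $y$, the $k-1$ face lamps at $P$ and the two corner lamps. These are $3k+1$ lamps. In both cases we gain at least one, and the gains of defects at mutual distances above $6$ add up. So there are $O(\sav(H)+\uns(H))$ defects of kinds (i) to (iii).

Now fix an edge $e$ of $\Sigma$ and an end $u$ of $e$. Let $H$ have $n_u$ node switches of sort $u$ and $n_e$ link lamps over $e$. By the bound on defects of kind (ii), at most $n_u+O(\sav(H)+\uns(H))$ edges run between these two sets. Every satisfied lamp over $e$ meets at least one of these edges. So at most $n_u-n_e+O(\sav(H)+\uns(H))$ of the lamps meet two or more. Summing over all pairs $(u,e)$ bounds the defects of kind (iv). The total number $N$ of defects therefore satisfies
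\[
N\le\delta(H)+O\bigl(\sav(H)+\uns(H)\bigr).
\]

Define a $\Sigma$-graph $Y$ on the node switches. Link two of them, of sorts $u$ and $v$, if they have a common link lamp over $uv$ and none of these three vertices is a defect. A node with no defect within distance $5$ is regular. Indeed, its link lamps provide all required neighbors. Each corner lamp that it demands leads to a face switch and from there to two further nodes, and the three nodes are pairwise linked because (iii) does not occur. Hence $\irr(Y)=O(N)$, and Lemma~\ref{lem:sigma}(b) gives $p(H)\le CN$ for a computable $C$.
\end{proof}

\begin{theorem}\label{thm:rainbow}
From $\cR$, $q$ and $m\ge10^6$ one can compute a connected graph $G$ satisfying Vizing's conjecture and a rational $\varepsilon>0$ with the following properties.
\begin{enumerate}
\item If $\cR$ is $q$-bounded, then \eqref{eq:rainbow} holds.
\item If $X$ is a faultless model with $p(X)>0$, then $\kappa_m(G)\le\gamma(G)-\varepsilon\,p(X)/|X|$.
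\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:factor} with $c=C\delta-p$ and $L\ge\max(C',\max|c|)$. The only types without demands are the pendants, and they have cost $0$.

(a) For any graph $H$, take $Z$ and $H'$ from Lemma~\ref{lem:factor}(b). Lemma~\ref{lem:save} and $M\ge L$ give $c(H')+L\uns(H')\ge-M\sav(H')$. Therefore
\[
\gamma(G\cp H)\ge M\bigl(m|Z|+\gamma(K_m\cp H')\bigr)\ge M\,\gamma(K_m\cp H).
\]

(b) Take $Y$ from Lemma~\ref{lem:sigma}(a) and put $H=H_1(Y)$. Then $\delta(H)=0$ and $|V(H)|=O(|X|)$. Lemma~\ref{lem:factor}(a) gives $\gamma(G\cp H)\le M|V(H)|-p(X)$, and Lemma~\ref{lem:nosave} gives $\gamma(K_m\cp H)=|V(H)|$.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a set of Wang tiles, apply Theorems~\ref{thm:cubic} and~\ref{thm:rainbow} to the rule system of Lemma~\ref{lem:tiles}, with $q=1$. The resulting instances of \eqref{eq:cubic} and \eqref{eq:rainbow} are true exactly when there is no white rectangle. So (a) and (c) follow from Theorem~\ref{thm:tiles}.

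By the last assertion of Theorem~\ref{thm:cubic}, the violating cubic graphs that we construct have a common ratio $\rho=\gamma(H)/|V(H)|$, which does not depend on the tiles. For graphs with this ratio, the inequality in \eqref{eq:cubic} is the one in (b) with $\mu=1+b\,(1/\rho-1)/\gamma(G)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Replacing $G$ by $n$ disjoint copies multiplies $b^*(G)$ by $n$. An algorithm with error $1$ would therefore compute $b^*$ to any prescribed precision.

Given a test and rationals $t$ and $\theta>0$, apply Lemma~\ref{lem:tests} and Theorem~\ref{thm:cubic}. If $\val\le t$, then $b^*(G)\ge b$. If $\val>t+\theta$, then $b^*(G)\le b-\varepsilon\theta/q$. The gap is computable, so we could tell these two cases apart. Doing so for all multiples $t$ of $\theta$ in $[0,1]$ would determine $\val$ within $2\theta$, contrary to Theorem~\ref{thm:bclv}. The same argument with Theorem~\ref{thm:rainbow} applies to $\kappa_m$.
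\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

For a given first factor, adding a term linear in $n_\cH-k_\cH$ to the Vizing polynomial makes its nonnegativity on all classes of cubic graphs undecidable. A true inequality still has a certificate for every class, but no sound proof system covers all true instances. No computable hierarchy of relaxations converges to the best constant for every $G$.

These results do not decide Vizing's conjecture. The corresponding question for the conjecture is whether one can recognize the graphs $G$ that satisfy it. That problem is trivial if the conjecture is true, so a proof of undecidability would have to contain a counterexample. We have not tried to optimize the bound $10^6$, and it would be interesting to know whether \eqref{eq:rainbow} is already undecidable for $m=2$ or $m=3$. A further open question is whether one can decide if a given $G$ attains equality in Vizing's inequality with some graph $H$ that has an edge.

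\end{document}
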